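# A UNIVERSALITY THEOREM FOR STRATEGIC PEAK-LOAD PRICING WITH INACTIVE FIRMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In strategic peak-load pricing, firms choose capacities and then play a capacity-constrained Cournot game in each of finitely many demand scenarios. The known finiteness theorem for the pure Nash equilibria of this game assumes that no firm is ever priced out of the market. We ask which equilibrium sets occur if expensive firms may be inactive off-peak. For linear demand and constant unit costs, we prove that these are, up to homeomorphism, exactly the compact semialgebraic sets. Every such set appears, translated and scaled, as the set of equilibrium prices in selected scenarios. If it is nonempty, its homotopy type occurs on an open set of instances. Deciding whether a pure equilibrium exists is $\exists\mathbb R$-complete, and the only equilibrium of a rational instance can generate any prescribed real number field. The numbers of firms and scenarios are unrestricted in these results. Some finiteness remains: total capacity takes only finitely many equilibrium values, and only finitely many equilibria are free of limit pricing.

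## 1. Introduction

This paper concerns the multi-leader multi-follower game of Grimm, Nowak, Schewe, Schmidt, Schwartz, and Zöttl [12], in which asymmetric firms invest in capacity before they compete in several Cournot markets. Under a monotonicity condition that constant unit costs satisfy, they prove that there are finitely many pure Nash equilibria and give an algorithm that lists them. Both results use their Assumption 4.1, by which every price exceeds every firm's production cost. It is introduced to shorten the notation, and the excluded scenarios are considered unlikely to matter in practice. In a power system, however, it is normal for base-load plants to run at capacity while peak-load plants stand still. We therefore ask what the equilibrium set can look like without this assumption.

The answer is that it can be any compact semialgebraic set, up to homeomorphism. This holds for the simplest version of the model, with linear demand and constant unit costs of production and capacity. Every homotopy type of a finite simplicial complex even occurs on an open set of instances. Moreover, the existence problem is polynomially equivalent to the solvability of systems of real polynomial equations. The cause is limit pricing, i.e., a price that equals the production cost of an inactive firm. Two such scenarios suffice for our construction, and only finitely many equilibria have none.

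Our results relate to three lines of research. The first is strategic capacity choice under fluctuating demand. Symmetric firms are treated in [10, 13]. Murphy and Smeers [19] show that their asymmetric duopoly has at most one pure equilibrium, and conjectural variations are studied in [18, 22]. The closest work is [12], whose lower-level analysis already records the concave kink that an inactive firm creates in its rivals' profits. Such kinks are known to produce continua of equilibria; see Gilbert and Vives [11] on joint entry deterrence and Ehrenmann [8] on multi-leader Cournot games. Thus, the occurrence of a continuum is not our contribution. To our knowledge, the question of which sets occur has not been studied.

The second line is universality for mixed equilibria of finite games, due to Datta [6], Balkenborg and Vermeulen [2], Levy [17], and Vigeral and Viossat [21]. These constructions choose the payoff tables freely, so that a player can be made to observe any selected opponents. This is impossible here. Each firm chooses one number, has two cost parameters, and interacts with its rivals only through one price per scenario.

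The third line is computational complexity. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial systems over the reals. It contains NP, and several questions on mixed equilibria are complete for it [20]. Games among leaders who solve general linear bilevel problems are $\Sigma_2^p$-hard [5], and network Cournot games with polynomial demand can be PPAD-hard [15]. These hardness results use multidimensional strategies and do not cover our model. Our algebraic encoding uses standard devices, in particular the shift of a multiplication to a neighborhood of $1$. Here we follow Abrahamsen, Adamaszek, and Miltzow [1], whose results on art galleries are also the model for our statement on algebraic numbers.

Section 2 states the model and the main results. Section 3 simplifies the lower level for widely spaced production costs, and Section 4 shows how much finiteness survives on the upper level. The central construction is given in Section 5 and applied in Section 6. Section 7 concludes. The longer proofs are in the appendices.

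## 2. Model Description and Main Results

We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$. An instance $\Gamma$ has $N$ firms with production costs $c_n>0$ and unit capacity costs $k_n>0$. It has $T$ scenarios with weights $w_t>0$ and pairwise distinct demand intercepts $\theta_t>0$. The common slope of inverse demand is normalized to one by the choice of units. This is the game of [12] with constant functions $S_n\equiv k_n$.

For capacities $x\ge0$, the Cournot game of scenario $t$ has a unique equilibrium [16]. Its price and outputs are the solution of

$$q_{n,t}=\min\{x_n,(P_t-c_n)^+\},\qquad P_t+\sum_n q_{n,t}=\theta_t. \tag{1}$$

On the upper level, firm $n$ chooses $x_n\ge0$ to maximize

$$\pi_n(x)=\sum_t w_t(P_t-c_n)q_{n,t}-k_nx_n. \tag{2}$$

Let $\mathcal E(\Gamma)$ be the set of pure Nash equilibria of this game. We call $t$ a *limit-pricing scenario* at $x$ if $P_t=c_n$ for some firm with $x_n>0$. Assumption 4.1 of [12] excludes such scenarios.

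A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. The payoffs are continuous and semialgebraic, and no best reply exceeds $\max_t\theta_t$. Hence, $\mathcal E(\Gamma)$ is compact and, by the Tarski–Seidenberg theorem, semialgebraic. Our first result is the converse.

**Theorem 2.1.** *Let $K\subset\mathbb R^d$ be compact and semialgebraic. There are an instance $\Gamma$, firms $n_1,\dots,n_d$, scenarios $t_1,\dots,t_d$, a factor $\eta>0$, and vectors $v,v'\in\mathbb R^d$ such that*

$$x\mapsto(x_{n_1},\dots,x_{n_d})\qquad\text{and}\qquad x\mapsto(P_{t_1}(x),\dots,P_{t_d}(x))$$

*are homeomorphisms from $\mathcal E(\Gamma)$ onto $v+\eta K$ and $v'+\eta K$, respectively. Every equilibrium has exactly two limit-pricing scenarios.*

The exact shape of $K$ requires exactly tuned data. Its homotopy type does not.

**Theorem 2.2.** *Let $K$ be a nonempty compact semialgebraic set. There are $N$, $T$, and a nonempty open set of data $(c,k,\theta,w)\in\mathbb R^{2N+2T}$ on which $\mathcal E(\Gamma)$ has dimension $N-3$ and is homotopy equivalent to $K$.*

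**Theorem 2.3.**

(a) *Deciding whether an instance with rational data has a pure Nash equilibrium is $\exists\mathbb R$-complete if $N$ and $T$ are part of the input.*

(b) *For every real algebraic number $\alpha$, there is an instance with rational data that has exactly one pure Nash equilibrium, and the capacities in this equilibrium generate the field $\mathbb Q(\alpha)$.*

The proofs use one dominant firm and many small fringe firms, and they combine three effects.

- Limit pricing fixes the total capacity of a group of fringe firms, but not its division. This provides free variables.
- The dominant firm could expand and push fringe firms out of some scenarios. We choose the weights so that the unprofitability of these expansions is any prescribed system of linear inequalities.
- Some fringe firms could push out their next more expensive rival. The unprofitability of such a move is a bilinear inequality.

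## 3. Analysis of the Lower Level

If production costs are far apart, only one firm is marginal in each scenario. We turn this situation into an auxiliary game.

A *ladder game* has firms $0,\dots,m$. We write $y=x_0$ and $X_i=x_1+\dots+x_i$, with $X_0=0$. From now on, a strategy profile of a ladder game is written $(y,x)$ with $x=(x_1,\dots,x_m)$. Each scenario has a *level* $\ell_t\in\{1,\dots,m\}$, a *height* $h_t>0$, and a weight $w_t>0$. The pairs $(\ell_t,h_t)$ are distinct, and level $m$ occurs. Firm $n$ has a net cost $\kappa_n\in\mathbb R$, where $\kappa_m>0$. The output of the marginal firm $\ell_t$ and the net price are

$$q_t=\min\left\{x_{\ell_t},\tfrac12(h_t-y-X_{\ell_t-1})^+\right\},\qquad p_t=h_t-y-X_{\ell_t-1}-q_t, \tag{3}$$

and the payoffs are

$$\pi_n=\sum_{t:\ell_t=n}w_tp_tq_t+x_n\sum_{t:\ell_t>n}w_tp_t-\kappa_nx_n. \tag{4}$$

Every sufficiently large number $B$ satisfies

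$$B>\max_th_t,\qquad B\Big(\kappa_n+\sum_{t:\ell_t>n}w_t(B-h_t)\Big)>\sum_tw_th_t^2\quad\text{for all }n. \tag{5}$$

**Lemma 3.1.** *Let $B$ satisfy (5), let $c_0>0$, and let $c_{n+1}-c_n>(m+2)B$ for $n<m$. Then*

$$\theta_t=c_{\ell_t}+h_t,\qquad k_n=\kappa_n+\sum_{t:\ell_t>n}w_t(c_{\ell_t}-c_n) \tag{6}$$

*define an instance $\Gamma$ with the same equilibria as the ladder game. At these equilibria, $P_t=c_{\ell_t}+p_t$. In both games, all best replies are smaller than $B$.*

The proof is in Appendix A. For rational data, $B$ and $c$ can be computed in polynomial time. The hypotheses are open conditions, and (6) is a homeomorphic change of variables. Thus, an open set of ladder games yields an open set of instances.

## 4. Analysis of the Upper Level

Finiteness already fails for three firms and two scenarios.

**Example 4.1.** Let $w=(1,1)$, $\theta=(27,40)$, $c=(1,1,20)$, and $k=(42,42,7)$. Every point $(x_1,7-x_1,3)$ with $3\le x_1\le4$ is an equilibrium, with prices $(20,30)$.

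Indeed, firm 3 is inactive in scenario 1 for every capacity. It earns $q(13-q)-7x_3$ with $q=\min\{x_3,13/2\}$, which is maximal at $x_3=3$. If firm $n\in\{1,2\}$ changes its capacity by $\delta$, its profit changes by $\delta(6-\frac32x_n-\frac32\delta)$ for $\delta\le0$ and by $\delta(6-2x_n-2\delta)$ for $0\le\delta\le3$. Both expressions are nonpositive if $3\le x_n\le4$. For $\delta>3$, the prices no longer cover the firm's costs.

Total capacity is constant in this example. The argument of [12, Theorem 4.3] extends to show that this is typical; see Appendix A.

**Proposition 4.2.** *For every instance, total capacity takes only finitely many values on $\mathcal E(\Gamma)$. Only finitely many equilibria have no limit-pricing scenario, and these are rational if the data are rational.*

## 5. Construction of the Game and Proof of Correctness

We write the points of $\mathbb R^{4G}$ as $z=(z_{g1},z_{g2},z_{g3},z_{g4})_{g=1}^G$. For a polytope $Q\subset\mathbb R^{4G}$, let

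$$S(Q)=\{z\in Q:\ z_{g1}z_{g2}\le z_{g3}z_{g4}\ \text{ for }g=1,\dots,G\}.$$

**Theorem 5.1.** *For all integers $G,M\ge1$, there are a rational $\varepsilon\in(0,\frac1{10}]$ and a rational injective affine map $\Psi:\mathbb R^{4G}\to\mathbb R^{4G+3}$ with the following property. For every polytope $Q\subseteq[1-\varepsilon,1+\varepsilon]^{4G}$ given by $M$ linear inequalities, there is a ladder game with equilibrium set $\Psi(S(Q))$. If these inequalities are rational, then $\varepsilon$, $\Psi$, and the game are computable in time polynomial in $G$, $M$, and their encoding length.*

**5.1. Firms and Scenarios.** Set

$$m=4G+2,\qquad J=M+4m-2+3G,\qquad R=100m^2J,\qquad \omega=\frac1{5GR^5},\qquad \xi=\frac{\omega}{100\,m\,64^G}.$$

Let $y_j=R^4+jR$ for $j=-1,0,\dots,J$, and let $y_{J+1}=2y_0$. Firm $0$ is the dominant firm, and firms $1,\dots,m$ form the fringe. The $g$th bilinear inequality will involve the firms $a_g=4g-2$ and $b_g=4g-1$. We fix the reference capacities $\bar x_{b_g}=\xi$ and $\bar x_i=1$ for all other $i\ge1$. Their partial sums are $\bar X_i$, and we put $\bar D_g=8^g\xi$. The scenarios are listed in Table 1.

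TABLE 1. Scenarios of the ladder game

| Scenario | Level $\ell_t$ | Height $h_t$ | Weight $w_t$ | $r_t$ |
|---|---|---|---|---|
| $L_1$ | $1$ | $y_0$ | $1$ | $0$ |
| $L_2$ | $m$ | $y_0+\bar X_{m-1}$ | $4G\omega$ | $m-1$ |
| gadget $g\le G$ | $b_g$ | $y_0+\bar X_{a_g}+\bar D_g$ | $\omega$ | $b_g$ |
| regular $(i,j)$, $1\le i\le m$, $1\le j\le J+1$ | $i$ | $y_j$ | $w_{ij}$ | $i$ |

At the point $(y_0,\bar x)$, the firms $0,\dots,r_t$ produce at capacity in scenario $t$, and the others produce nothing. The weights $w_{ij}$ are chosen in Section 5.3 and satisfy $\sum_jw_{ij}=1$ for every $i$. Nothing before that subsection depends on their individual values.

We call $L_2$ and the gadget scenarios *light*. Their total weight is $R^{-5}$. Therefore,

$$W:=\sum_tw_t\le\tfrac43m,\qquad W_i:=\sum_{t:r_t\ge i}w_t\in[m-i+1,\ m-i+2],\qquad W_m=1.$$

**5.2. Margins and Coordinates.** Define $\bar\gamma_m=0$,

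$$\bar\gamma_{a_g}=(1+\bar D_g)8^{-g}\omega-W_{a_g}\bar D_g,$$

and $\bar\gamma_i=G\omega\bar x_i$ for all other $i\ge1$. The choice of $\xi$ gives

$$W_{a_g}\bar D_g\le8^{-G}\omega/50,\qquad 0.98\cdot8^{-g}\omega\le\bar\gamma_{a_g}\le1.01\cdot8^{-g}\omega. \tag{7}$$

For $i=1,\dots,m$, consider the affine functions

$$\rho_i(x)=W_i\bar x_i-\bar\gamma_i-\sum_{t:r_t\ge i}w_t(X_{r_t}-\bar X_{r_t}),\qquad \gamma_i(x)=W_ix_i-\rho_i(x).$$

If $y=y_0$ and production follows the last column of Table 1, then $\rho_i$ will be the profit of firm $i$ per unit of capacity, and $-\gamma_i$ will be its marginal profit. Note that $\gamma_m(x)=\lambda^\top(x-\bar x)$ with $\lambda=(1,\dots,1,2)^\top$.

Next, let

$$\hat x_g=\bar X_{a_g}+\bar D_g-X_{a_g-1},\qquad D_g=\hat x_g-x_{a_g},\qquad e_g=W_{a_g}\hat x_g-\rho_{a_g}(x).$$

For $y=y_0$, the capacity $\hat x_g$ is the one with which firm $a_g$ just pushes firm $b_g$ out of gadget scenario $g$. Dividing by the values at $\bar x$, we obtain the affine map $z(x)$ with

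$$z_{g1}=\frac{\hat x_g}{1+\bar D_g},\qquad z_{g2}=\frac{x_{b_g}}{\xi},\qquad z_{g3}=\frac{D_g}{\bar D_g},\qquad z_{g4}=\frac{e_g}{(1+\bar D_g)8^{-g}\omega}. \tag{8}$$

This map is a bijection from

$$\mathcal H=\{x\in\mathbb R^m:\ X_{m-1}=\bar X_{m-1},\ x_m=1\}$$

onto $\mathbb R^{4G}$. To see this, use $X_1,\dots,X_{4G}$ as coordinates on $\mathcal H$. The values $z_{g1},z_{g3},z_{g2}$ determine $X_{4g-3},X_{4g-2},X_{4g-1}$ in turn. The function $\rho_{a_g}$ involves only the $X_i$ with $i\ge a_g$, and the coefficient of $X_{4g}$ is $-1$. Hence, $z_{g4}$ determines $X_{4g}$ for $g=G,\dots,1$. We set $\Psi(z(x))=(y_0,x)$ for $x\in\mathcal H$.

Let $\mathcal N\subset\mathbb R^m$ be the polytope defined by the $J-M$ linear inequalities

$$\Big|\frac{x_i}{\bar x_i}-1\Big|\le\frac1{10}\ \ (i\le m),\qquad \Big|\frac{\gamma_i(x)}{\bar\gamma_i}-1\Big|\le\frac1{10}\ \ (i<m),$$

$$\Big|\frac{D_g}{\bar D_g}-1\Big|\le\frac1{10},\qquad x_{b_g}-\frac{D_g}2\le0\qquad(g\le G).$$

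All of them are strict at $\bar x$. We choose $\varepsilon\le\frac1{10}$ such that they are strict at every $x\in\mathcal H$ with $z(x)\in[1-\varepsilon,1+\varepsilon]^{4G}$. This only requires linear algebra on rational numbers of polynomial size.

**5.3. Weights and Costs.** Now let $Q$ be given. We write the conditions $x\in\mathcal N$ and $z(x)\in Q$ as $f_j(x)\le0$ for $j=1,\dots,J$, where

$$f_j(x)=f_j(\bar x)+\sum_i\alpha_{ij}(x_i-\bar x_i).$$

After multiplication by positive factors, we may assume that $|f_j(\bar x)|\le1$ and $|\alpha_{ij}|\le1$. The functions $x_{b_g}-D_g/2$ already satisfy these bounds and are not rescaled.

Let $u_{i0}=\omega$ if $i\in\{b_1,\dots,b_G\}$, and let $u_{i0}=0$ otherwise. For $j=1,\dots,J$, set

$$\sigma_j=\frac{WR^2j(j+2)+f_j(0)}{\lambda^\top\bar x},\qquad u_{ij}=\frac{\sigma_j\lambda_i+\alpha_{ij}+jRW_i}{y_j},\qquad w_{ij}=u_{ij}-u_{i,j-1}, \tag{9}$$

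and put $w_{i,J+1}=1-\sum_{j\le J}w_{ij}$. Finally, define $\kappa_0=\sum_tw_th_t-2Wy_{-1}$, and define $\kappa_1,\dots,\kappa_m$ by the identities

$$\rho_i(x)=\sum_{t:r_t\ge i}w_t(h_t-y_0-X_{r_t})-\kappa_i. \tag{10}$$

The payoff of the dominant firm then reads

$$\pi_0=\Pi(y)-y\,\Sigma(y),\qquad \Pi(y)=Wy(2y_{-1}-y),\qquad \Sigma(y)=\sum_tw_t(X_{\ell_t-1}+q_t). \tag{11}$$

Here, $\Sigma$ is the weighted output of the fringe, whose dependence on $x$ we suppress. It is piecewise linear and nonincreasing in $y$, with $0\le\Sigma\le WX_m$.

**5.4. Correctness.** The next three lemmas are proved in Appendix B. The first shows that we have defined a ladder game and that the dominant firm's deviations test the functions $f_j$.

**Lemma 5.2.** *We have $\sigma_j>0$, $w_{ij}\ge2R^{-2}$, and $\kappa_m>0$. If $x\ge0$ and $X_m\le R/2$, then for $j=1,\dots,J$,*

$$\pi_0(y_j,x)-\pi_0(y_0,x)=f_j(x)+\sigma_j\gamma_m(x)+y_0\Big(\Sigma(y_0)-\sum_iW_ix_i\Big). \tag{12}$$

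The second lemma excludes unintended equilibria in the entire strategy space.

**Lemma 5.3.** *Every equilibrium $(y,x)$ satisfies $y=y_0$, $x\in\mathcal H$, and $f_j(x)\le0$ for all $j$.*

The third describes the global best replies at the remaining points.

**Lemma 5.4.** *Let $y=y_0$ and $x\in\mathcal H\cap\mathcal N$.*

(a) *All best replies of firm $0$ lie in $\{y_0,\dots,y_J\}$, and $\pi_0(y_j,x)-\pi_0(y_0,x)=f_j(x)$ for $j\ge1$.*

(b) *For every fringe firm $i\notin\{a_1,\dots,a_G\}$, the capacity $x_i$ is the only best reply.*

(c) *By moving to $\hat x_g$, firm $a_g$ gains $\omega\xi(1+\bar D_g)(z_{g1}z_{g2}-z_{g3}z_{g4})$. If this number is nonpositive, all its best replies lie in $\{x_{a_g},\hat x_g\}$.*

(d) *For the firms $0,\dots,m-1$, the payoff has a positive left derivative and a negative right derivative at each capacity named in (a)–(c).*

*Proof of Theorem 5.1.* By Lemma 5.3, an equilibrium has the form $\Psi(z)$ with $z\in Q$, and its fringe capacities lie in $\mathcal N$. Lemma 5.4(c) then gives $z\in S(Q)$. Conversely, let $z\in S(Q)$ and $(y_0,x)=\Psi(z)$. The choice of $\varepsilon$ gives $x\in\mathcal H\cap\mathcal N$, so $f_j(x)\le0$ for all $j$. By Lemma 5.4(a)–(c), no firm can gain. All data are given by explicit rational formulas and have polynomial size. ∎

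## 6. Proofs of the Main Results

A *bounded quadratic system* in variables $\zeta_1,\dots,\zeta_n$ consists of finitely many equations $\zeta_k=\zeta_i\zeta_j$ and finitely many weak linear inequalities. The latter include the bounds $|\zeta_i|\le C$ for some $C\ge1$.

**Lemma 6.1.** *For every bounded quadratic system, there is an instance whose equilibrium set is the image of the solution set under an injective affine map. There is $\eta>0$ such that, for each $i$, one capacity and one price equal $\eta\zeta_i$ up to additive constants. Every equilibrium has exactly two limit-pricing scenarios. For a rational system, the instance and the map are rational and computable in polynomial time.*

*Proof.* For $\beta\in(0,1)$, we define an injective affine map $\zeta\mapsto z$. The quadruple with index $g\le n$ is

$$(1+8^{-g}\beta\zeta_g,\ \ 1+\beta\zeta_g,\ \ 1+8^{-g}\beta\zeta_g,\ \ 1+\beta\zeta_g).$$

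Its bilinear inequality always holds. For every equation $\zeta_k=\zeta_i\zeta_j$ and both signs $s=\pm1$, we append the quadruple

$$(1,\ \ 1+s\beta\zeta_i+\beta\zeta_j+s\beta^2\zeta_k,\ \ 1+s\beta\zeta_i,\ \ 1+\beta\zeta_j).$$

Its bilinear inequality is equivalent to $s\zeta_k\le s\zeta_i\zeta_j$.

Let $Q$ be the image of the polytope given by the linear inequalities of the system. Then $S(Q)$ is the image of the solution set. The number $G$ of quadruples and the number $M$ of inequalities that describe $Q$ do not depend on $\beta$. We can thus take $\varepsilon$ from Theorem 5.1 and then set $\beta=\varepsilon/(6C)$, so that

$$Q\subseteq[1-\varepsilon/2,1+\varepsilon/2]^{4G}. \tag{13}$$

Now apply Theorem 5.1 and Lemma 3.1.

Let $g\le n$. By (8), we have $x_{b_g}=\xi+\xi\beta\zeta_g$. The price in the regular scenario $(a_g,1)$ is a constant minus $X_{a_g}$. It therefore equals a constant plus $D_g=\bar D_g+\xi\beta\zeta_g$, and we can take $\eta=\xi\beta$. Finally, $p_t=0$ in $L_1$ and $L_2$, whereas $c_{\ell_t}<P_t<c_{\ell_t}+B$ in all other scenarios. ∎

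*Proof of Theorem 2.1.* A closed semialgebraic set is a finite union of finite intersections of sets $\{F\ge0\}$ with polynomials $F$ [3, Theorem 2.7.2]. Hence, $K=\{\varphi\ge0\}$ for a function $\varphi$ built from constants and the coordinates $\zeta_1,\dots,\zeta_d$ by sums, products, and maxima. (A minimum is the negative of a maximum.)

Introduce a variable for every intermediate result in the evaluation of $\varphi$, and require the final result to be nonnegative. The relation $c=\max\{a,b\}$ is equivalent to

$$c-a\ge0,\qquad c-b\ge0,\qquad (c-a)(c-b)=0,$$

which has the required form once these differences and their product receive variables of their own. Every new variable is a continuous function of $\zeta_1,\dots,\zeta_d$. The solution set is thus the graph of a continuous map on $K$. It is compact, so adding sufficiently large bounds does not change it. Lemma 6.1 completes the proof. ∎

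*Proof of Theorem 2.3.* (a) The problem ETR-INV asks whether equations of the forms $\zeta_i=1$, $\zeta_i+\zeta_j=\zeta_k$, and $\zeta_i\zeta_j=1$ have a common solution in $[\frac12,2]^n$. It is $\exists\mathbb R$-complete [1, Theorem 7]. Its instances are bounded quadratic systems after adding a variable equal to $1$, so Lemma 6.1 gives hardness.

For membership, it suffices to verify a real certificate in polynomial time on a real RAM [9]. Take $x$ as the certificate. For fixed rival capacities, the function

$$P\mapsto P+\sum_{l\ne n}\min\{x_l,(P-c_l)^+\}$$

is strictly increasing and piecewise linear with at most $2N$ breakpoints. By (1), the payoff $\pi_n$ therefore consists of $O(NT)$ pieces of degree at most two in $x_n$. These pieces and their maxima can be computed with polynomially many arithmetic operations and comparisons.

(b) Describe $K=\{\alpha\}$ by its minimal polynomial and a rational isolating interval. The system in the proof of Theorem 2.1 is then rational and has exactly one solution. All its coordinates lie in $\mathbb Q(\alpha)$, and the first is $\alpha$. Apply Lemma 6.1. ∎

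For Theorem 2.2, we relax all inequalities slightly and show that the resulting description of the equilibria survives perturbations of the data. This is done in Appendix C.

## 7. Conclusion

Whether firms can be inactive has a decisive effect on strategic peak-load pricing. If they cannot, the game with constant unit costs has finitely many equilibria, each determined by a linear system [12]. If they can, the same game reproduces every compact semialgebraic set. Solving finitely many rational linear systems then no longer suffices, even if the equilibrium is unique. Unless $\mathrm{NP}=\exists\mathbb R$, the existence of an equilibrium has no polynomial-size certificate that can be checked in polynomial time.

These are worst-case results. Our instances have many firms and scenarios, their data span many orders of magnitude, and we do not claim that calibrated markets behave in this way. For applications, Proposition 4.2 suggests that total capacity is a more reliable prediction than its division among firms. We leave open which equilibrium sets are possible for a fixed number of scenarios.

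## Appendix A. Auxiliary Results for Sections 3 and 4

*Proof of Lemma 3.1.* The intercepts are distinct because $0<h_t<B$, and $k_n>0$ follows from (5).

Suppose first that all capacities are at most $B$. Then $-(m+1)B\le p_t<B$. At the price $c_{\ell_t}+p_t$, all firms $n<\ell_t$ thus produce at capacity, and all firms $n>\ell_t$ produce nothing. Moreover, (3) implies $q_t=\min\{x_{\ell_t},p_t^+\}$. This price therefore solves (1), and the payoffs (2) and (4) agree.

Now let $x_n\ge B$, with the other capacities arbitrary. In both games, firm $n$ earns nothing in scenarios of lower level and at most $h_t^2$ in a scenario of level $n$. Let $\ell_t>n$. In the ladder game, $p_t\le h_t-B$. In $\Gamma$, we have $P_t\le\theta_t-B$, since otherwise $P_t-c_n>B$ and hence $q_{n,t}\ge B$, contradicting (1). As $\theta_t-B\ge c_n$, the firm earns at most $x_n(\theta_t-B-c_n)$ in this scenario. In both games, it follows that

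$$\pi_n\le\sum_tw_th_t^2-x_n\Big(\kappa_n+\sum_{t:\ell_t>n}w_t(B-h_t)\Big)<0.$$

Zero capacity yields zero profit, so both games can be restricted to $[0,B]^{m+1}$. ∎

*Proof of Proposition 4.2.* Order the scenarios by increasing intercept, so that the prices increase strictly. At an equilibrium $x$, consider the firms with $x_n>0$. Let $U_t$ contain those with $c_n<P_t<c_n+x_n$. Let $C_t$ contain those with $P_t\ge c_n+x_n$, and let $C_t^=\subseteq C_t$ contain those with equality. Put $s_t=1/(|U_t|+1)$ and $C_0=\emptyset$.

Each of these firms lies in $C_T$, since it could otherwise save capacity costs. Let $\tau_n$ be the first $t$ with $n\in C_t$. Let $t^*$ be the last limit-pricing scenario, or $t^*=0$ if there is none. Split the firms with $\tau_n>t^*$ into the set $E$ of those with $n\in C^=_{\tau_n}$ and the set $F$ of all others.

For $n\in F$, the left derivative of $\pi_n$ is

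$$\sum_{t\ge\tau_n}w_t(P_t-c_n-s_tx_n)-k_n. \tag{14}$$

The right derivative is the same expression with $1/(|U_t|+|C_t^=|+1)$ in place of $s_t$; see [12, Lemma B.1]. Optimality thus forces (14) to vanish and $C_t^==\emptyset$ for all $t\ge\tau_n$. In particular, every firm in $E$ becomes constrained strictly before every firm in $F$.

Hence, $(x,P)$ solves a linear system that consists of the following equations:

- $x_n=0$ for the firms without capacity;
- $P_t=s_t(\theta_t+\sum_{n\in U_t}c_n-\sum_{n\in C_t}x_n)$ for all $t$;
- $P_{t^*}=c_l$ for some $l$, if $t^*>0$;
- $P_{\tau_n}=c_n+x_n$ for $n\in E$, and the vanishing of (14) for $n\in F$.

Only finitely many such systems can arise. Let $(x',P')$ solve the corresponding homogeneous system. Then $\sum_{n\in C_{t^*}}x_n'=0$. By induction over the values $t$ of $\tau_n$ with $n\in E$, we get $P_t'=-s_t|C_t\setminus C_{t-1}|P_t'$ and thus $x_E'=0$. Multiplying the equation of $n\in F$ by $x_n'$ and summing gives

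$$\sum_tw_ts_t\Big[\Big(\sum_{n\in C_t\cap F}x_n'\Big)^2+\sum_{n\in C_t\cap F}(x_n')^2\Big]=0,$$

so $x_F'=0$. Each system therefore determines total capacity. If $t^*=0$, it determines $x$, which is then rational for rational data. ∎

## Appendix B. Auxiliary Results for Section 5

We use $m\ge6$, $W\le\frac43m$, and $R=100m^2J$ without further mention.

*Proof of Lemma 5.2.* Let $\chi=W/\lambda^\top\bar x$. Since $\lambda^\top\bar x=3G+3+G\xi$ and $W=4G+3+R^{-5}$, we have $1\le\chi\le2$. Moreover, $|f_j(0)|\le1+\bar X_m=\lambda^\top\bar x$. Thus, $|\sigma_j-\chi R^2j(j+2)|\le1$, and $\sigma_j>0$. By (9),

$$|y_ju_{ij}-\lambda_i\chi R^2j(j+2)|\le3+JRW\le R^2/10.$$

This implies $0<u_{ij}\le13J^2/R^2\le1/100$ and $(y_j-y_0)u_{ij}\le13J^3/R\le R^2/10$. Consequently,

$$|y_0u_{ij}-\lambda_i\chi R^2j(j+2)|\le R^2/5,$$

which also holds for $j=0$. Taking differences gives $y_0w_{ij}\ge2R^2$ for $j\le J$. Furthermore, $w_{i,J+1}\ge0.99$, and (10) yields $\kappa_m\ge R-m-1>0$.

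Let $y=y_j$ with $1\le j\le J$. Then $q_t=0$ in $L_1$, in the light scenarios, and in the regular scenarios $(i,l)$ with $l\le j$. In the other regular scenarios, the marginal firm produces at capacity because $X_m\le R/2$. Hence, $\Sigma(y_j)=\sum_i(W_i-u_{ij})x_i$. Since $\Pi(y_j)-\Pi(y_0)=-WR^2j(j+2)$, the left-hand side of (12) equals

$$\sum_i(y_ju_{ij}-jRW_i)x_i-WR^2j(j+2)+y_0\Big(\Sigma(y_0)-\sum_iW_ix_i\Big).$$

By (9), the first two terms add up to $f_j(x)+\sigma_j\lambda^\top(x-\bar x)$. ∎

Two observations are needed for the other lemmas. First, (11) gives

$$\pi_0(y')-\pi_0(y)=\Pi(y')-\Pi(y)+y'\big(\Sigma(y)-\Sigma(y')\big)-(y'-y)\Sigma(y). \tag{15}$$

Second, let $i\ge1$ and suppose that $x_l=0$ for all $l>i$. Then $\pi_i$ is differentiable in $x_i$, with derivative $\Phi_i(y+X_i+x_i)$, where

$$\Phi_i(v)=\sum_{t:\ell_t=i}w_t(h_t-v)^++\sum_{t:\ell_t>i}w_t(h_t-v)-\kappa_i$$

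is nonincreasing. For $i=m$, the hypothesis is void, and $\Phi_m(v)=y_0+\bar X_m+1-v$ near the root of the right-hand side. Firm $m$ thus always has a unique best reply, which is characterized by

$$y-y_0+\gamma_m(x)\ge0,\quad\text{with equality if }x_m>0. \tag{16}$$

*Proof of Lemma 5.3.* Let $(y,x)$ be an equilibrium.

*Step 1: $y+X_m\le y_0+2m$.* If $x=0$, then $y=y_{-1}$. Otherwise, let $i$ be the largest index with $x_i>0$, so that $\Phi_i(y+X_m+x_i)=0$. We compare $\Phi_i(y_0+2m)$ term by term with the expression (10) for $\rho_i(\bar x)$. If $L_1$ or $L_2$ has level $i$, it contributes zero. All terms $h_t-y_0-\bar X_{r_t}$ are nonnegative and at least as large as their counterparts in $\Phi_i$. In the regular scenarios, they are larger by at least $m$. Hence,

$$\Phi_i(y_0+2m)\le\rho_i(\bar x)-m(m-i+1)\le W_i-m(m-i+1)<0,$$

and the claim follows because $\Phi_i$ is nonincreasing.

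*Step 2: $X_m\le11m$.* The right derivative of $\pi_0$ is nonpositive and at least $W(2y_{-1}-2y-X_m)$. Together with Step 1, this gives $y\ge y_0-2R-2m$ and thus $0<y_1-y\le4R$.

In scenario $(i,1)$, Step 1 gives $h_t-y-X_{i-1}\ge x_i$, so $q_t\ge x_i/2$. This output vanishes if firm $0$ moves to $y_1$. Therefore, $\Sigma(y)-\Sigma(y_1)\ge X_m/R^2$. Also, $\Pi(y_1)-\Pi(y)\ge\Pi(y_1)-\Pi(y_{-1})=-4WR^2$. Now (15) yields

$$0\ge-4WR^2+R^2X_m-4RWX_m,$$

so $X_m\le8W\le11m$.

*Step 3: $y=y_0$.* By (16), $y\ge y_0-2X_m\ge y_0-22m$. By Steps 1 and 2, all regular outputs are at capacity in a neighborhood of $y$. The light scenarios contribute at most $R^{-5}/2$ to the slope of $-\Sigma$. Scenario $L_1$ contributes $1/2$ between $y_0-2x_1$ and $y_0$, and nothing elsewhere.

If $y\notin(y_0-2x_1,y_0]$, the left derivative of $\pi_0$ is at most $-2W(R-22m)+1<0$. If $y\in(y_0-2x_1,y_0)$, the right derivative is at least $y/2-2WR-11mW>0$. Both cases contradict optimality.

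*Step 4: $f_j(x)\le0$.* Let $\mu=\max_g(x_{b_g}-D_g/2)^+$. At $y_0$, the output of firm $b_g$ in gadget scenario $g$ is $\min\{x_{b_g},D_g^+/2\}\ge x_{b_g}-\mu$. Hence,

$$\Sigma(y_0)\ge\sum_iW_ix_i-G\omega\mu.$$

By (16), $\gamma_m(x)\ge0$. Since firm $0$ does not gain by moving to $y_j$, Equation (12) implies $f_j(x)\le y_0G\omega\mu\le\mu/R$ for all $j$. The functions $x_{b_g}-D_g/2$ are among the $f_j$, so $\mu\le\mu/R$. Thus $\mu=0$, all $f_j(x)$ are nonpositive, and $x\in\mathcal N$.

*Step 5: $x\in\mathcal H$.* Since $x_m>0$, Condition (16) gives $\gamma_m(x)=0$. This means that

$$s:=x_m-1=\tfrac12(\bar X_{m-1}-X_{m-1}),$$

and $|s|\le0.1$ because $x\in\mathcal N$. As a function of its own capacity, the payoff of firm $m-1$ is locally

$$x_{m-1}\big(\rho_{m-1}(x)-2G\omega(\bar X_{m-1}-X_{m-1})^+\big).$$

If $s<0$, its derivative is $-\gamma_{m-1}(x)<0$. If $s>0$, the derivative is

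$$-\gamma_{m-1}(x)+4G\omega(x_{m-1}/2-s)\ge G\omega(-1.1+4\cdot0.35)>0.$$

Hence $s=0$. ∎

*Proof of Lemma 5.4.* The statement on firm $m$ follows from (16).

*The dominant firm.* On $\mathcal H\cap\mathcal N$, we have $\gamma_m=0$ and $\Sigma(y_0)=\sum_iW_ix_i$. The formula in (a) thus follows from (12). Moreover, $x_1\ge1/2$, $X_{i-1}+2x_i\le2m$ for all $i$, and $\Sigma\le2mW$. We distinguish four ranges of $y$.

1. For $y\ge2y_{-1}$, we have $\pi_0(y)\le0<\pi_0(y_0)$.

2. On the intervals $[y_{j-1},y_j-2m]$ with $1\le j\le J$, and on $[y_J,2y_{-1}]$, only light scenarios can contribute to the slope of $\Sigma$. The slope of $\pi_0$ is thus at most $-2WR+1<0$.

3. Let $y\in[y_j-2m,y_j)$ with $0\le j\le J$. Scenario $(1,j)$, or $L_1$ if $j=0$, gives
$$\Sigma(y)-\Sigma(y_j)\ge2R^{-2}\min\{x_1,(y_j-y)/2\}\ge\frac{y_j-y}{2mR^2}.$$
By (15),
$$\frac{\pi_0(y_j)-\pi_0(y)}{y_j-y}\ge\frac{R^2}{2m}-2W(J+1)R-2mW>0.$$

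4. For $y\le y_0-2m$, scenario $L_1$ gives $\Sigma(y)\ge\Sigma(y_0)+1/2$. Put $v=y_{-1}-\Sigma(y_0)/(2W)\in[y_0-2R,y_0]$. Then
$$\pi_0(y)\le Wy(2v-y)-y/2\le Wv^2-v/2+1<Wv^2-4WR^2\le\pi_0(y_0).$$

This proves (a). Ranges 2 and 3 also prove (d) for firm $0$.

*The fringe firms.* Let $1\le i<m$, and let $\Delta(\delta)$ be the gain of firm $i$ from moving to $x_i+\delta$. The functions $\rho_i$, $\gamma_i$, and $D_g$ are evaluated at $x$ throughout. By (7) and the definition of $\mathcal N$, we have $0<\gamma_i<2G\omega x_i$ and $0<\rho_i\le1.1W_i$. The current payoff is $x_i\rho_i>0$.

The firm's payoff per unit of capacity is at most

$$\sum_{t:\ell_t=i}w_tp_t^++\sum_{t:\ell_t>i}w_tp_t-\kappa_i.$$

This bound is nonincreasing in $\delta$ and equals $\rho_i$ at $\delta=0$. For $\delta\le4$, all regular outputs remain at capacity. At $\delta=4$, the bound has thus dropped by at least $4(m-i+1)\ge2W_i$ and is negative. Hence, $\Delta(\delta)<0$ for $\delta\ge4$.

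For $-x_i\le\delta\le4$, put $o_g=D_g-2x_{b_g}$. The definition of $\mathcal N$ gives

$$o_g\ge(0.9\cdot8^g-2.2)\xi\ge\tfrac58\,8^g\xi,\qquad o_{g+1}>D_g. \tag{17}$$

In $L_2$, firm $m$ produces $\delta^-/2$. In gadget scenario $g$ with $b_g>i$, the output of firm $b_g$ falls by $\min\{x_{b_g},(\delta-o_g)^+/2\}$. Consequently,

$$\Delta(\delta)=-\gamma_i\delta-W_i\delta^2+(x_i+\delta)V(\delta)+Y(\delta), \tag{18}$$

where

$$V(\delta)=-2G\omega\delta^-+\omega\sum_{g:b_g>i}\min\{x_{b_g},(\delta-o_g)^+/2\}.$$

The term $Y$ vanishes unless $i=b_g$ for some $g$. In that case, it accounts for the firm's own unused capacity in gadget scenario $g$, and

$$Y(\delta)=\omega\big((x_i+\delta-D_g/2)^+\big)^2\le\omega(\delta^+)^2.$$

For $\delta<0$, Equation (18) gives

$$\Delta(\delta)=\delta(2G\omega x_i-\gamma_i)-(W_i-2G\omega)\delta^2<0.$$

Thus, the left derivative at $x_i$ is positive. The right derivative is $-\gamma_i<0$.

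Let $\delta>0$ and $i\notin\{a_1,\dots,a_G\}$. Then $V(\delta)\le G\omega\delta/2$ and $\gamma_i\ge0.9G\omega\bar x_i>G\omega x_i/2$. Hence,

$$\Delta(\delta)\le\delta(G\omega x_i/2-\gamma_i)-(W_i-G\omega/2-\omega)\delta^2<0,$$

which proves (b).

Finally, let $\delta>0$ and $i=a_g$. By (17), only gadget scenario $g$ contributes to $V$ on $[0,D_g]$. On $(0,o_g]$, we have $V=0$ and $\Delta<0$. On $[o_g,D_g]$, Estimate (7) gives

$$\Delta'(\delta)\ge\omega x_i/2-\gamma_i-2W_iD_g\ge(0.45-0.15-0.01)\,\omega>0.$$

The right derivative at $D_g$ is $-\gamma_i-2W_iD_g+\omega x_{b_g}<0$, which completes (d). Since $x_i+D_g=\hat x_g$, we obtain

$$\Delta(D_g)=\hat x_g(\rho_i-W_iD_g+\omega x_{b_g})-x_i\rho_i=\omega\hat x_gx_{b_g}-D_ge_g.$$

By (8), this is the gain stated in (c).

It remains to show that $\Delta(D_g)\le0$ implies $\Delta(\delta)<0$ for $\delta>D_g$. We have

$$\frac{\Delta(\delta)}{\delta(x_i+\delta)}=\frac{V(\delta)}\delta+\frac{\rho_i}{x_i+\delta}-W_i,$$

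so it suffices to prove $V(\delta)/\delta<V(D_g)/D_g$. Let $g+s$ be the largest index with $o_{g+s}<\delta$. If $s=0$, then $V(\delta)=V(D_g)>0$. If $s\ge1$, then (17) yields

$$\frac{V(\delta)}\delta\le\frac{1.1(s+1)\omega\xi}{\frac58\,8^{g+s}\xi}\le0.44\cdot8^{-g}\omega<\frac{0.9}{1.1}\,8^{-g}\omega\le\frac{V(D_g)}{D_g}.\qquad∎$$

## Appendix C. Auxiliary Results for Section 6

A system of inequalities satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) if, at each feasible point, some direction has a negative inner product with the gradients of all active constraints. We use three known facts.

- (F1) If $\varphi$ is continuous and semialgebraic on a compact semialgebraic set, then the inclusion $\{\varphi\le0\}\subseteq\{\varphi\le\nu\}$ is a homotopy equivalence for all small $\nu>0$ [7].
- (F2) If $\varphi_1,\dots,\varphi_k$ are differentiable semialgebraic functions on $\mathbb R^n$ and the system $\varphi_j\le0$ is feasible, then the system $\varphi_j\le\nu$ satisfies MFCQ for all small $\nu>0$ [4, Theorem 3.1].
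- (F3) Suppose that a finite system of smooth inequalities satisfies MFCQ and that its feasible set lies in the interior of a compact cube. Then sufficiently small $C^1$-perturbations do not change the homeomorphism type of the feasible set within the cube [14].

*Proof of Theorem 2.2.*

*Step 1: Relaxation.* The proof of Theorem 2.1 provides $G$, $M$, $\varepsilon$, and a polytope $Q=\{l_1\le0,\dots,l_M\le0\}$ that satisfies (13) and for which $S(Q)$ is homeomorphic to $K$. Let

$$\psi_g(z)=z_{g2}-z_{g3}z_{g4}/z_{g1},$$

where the factor $1/z_{g1}$ is replaced by its tangent at $1/2$ for $z_{g1}<1/2$. Then $S(Q)$ is the feasible set of the system $l_j\le0$, $\psi_g\le0$.

Replace all right-hand sides by a small $\nu>0$. By (F1) and (F2), the new feasible set is homotopy equivalent to $K$, and MFCQ holds. Substituting $z_{g2}+\nu$ for $z_{g2}$ and multiplying the $g$th nonlinear constraint by $z_{g1}>0$ turns the system into the one that defines $S(Q')$. Here, $Q'$ is again given by $M$ inequalities. It lies in the interior of $[1-\varepsilon,1+\varepsilon]^{4G}$ if $\nu$ is small, because $Q$ is nonempty and satisfies (13). These operations preserve MFCQ.

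Consider the ladder game for $Q'$, and let $\mathcal E$ be its equilibrium set. Within $\{y_0\}\times\mathcal H$, this set is defined by the nonpositivity of the $J+G$ gains in Lemma 5.4(a) and (c). The inequalities of $\mathcal N$ are inactive on $\mathcal E$, so this system also satisfies MFCQ.

*Step 2: Best replies in nearby games.* We now perturb all heights, weights, and net costs. Define the following *candidates* in the perturbed game:

- for firm $0$, the heights of $L_1$ and of the scenarios $(1,j)$ with $j\le J$;
- for each fringe firm $i<m$, the capacity at which $y+X_{m-1}$ equals the height of $L_2$;
- for firm $a_g$, in addition, the capacity at which $y+X_{a_g}$ equals the height of gadget scenario $g$.

Each candidate is the point at which the marginal firm of one specified scenario stops producing.

Consider the unperturbed game at a point of $\mathcal E$. By Lemma 5.4, all best replies of the firms $0,\dots,m-1$ are candidates. At each candidate, the derivative of the payoff jumps from a positive to a negative value. Apart from the specified scenario, no scenario causes a kink there, except for $L_2$ in the payoff of firm $0$ at $y_0$. The estimates in Ranges 2 and 3 of the proof of Lemma 5.4 show that the two signs do not depend on whether this light scenario contributes to the slope. Note also that firm 1's output in $L_1$ stays close to zero and is thus independent of $x_1$.

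These strict signs persist for nearby data and nearby rival capacities. In a small fixed interval around each unperturbed candidate, the perturbed payoff therefore increases strictly up to the perturbed candidate and decreases strictly afterward.

By Lemma 3.1, strategies can be restricted to $[0,B]$ for all nearby data. The payoffs are jointly continuous in strategies and data, so best replies and equilibrium sets are upper semicontinuous. Since $\mathcal E$ is compact, there is an arbitrarily small neighborhood $\mathcal U$ of $\mathcal E$ with the following property. For all sufficiently small perturbations, every equilibrium lies in $\mathcal U$, and at every point of $\mathcal U$ all best replies of the firms $0,\dots,m-1$ are candidates. The best reply of firm $m$ is still given by the unique root $v^*$ of $\Phi_m$, which depends continuously on the data.

*Step 3: Equilibria of nearby games.* By Step 2, a point of $\mathcal U$ is an equilibrium of the perturbed game if and only if

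$$y=h_{L_1},\qquad y+X_{m-1}=h_{L_2},\qquad y+X_m+x_m=v^*, \tag{19}$$

and the $J+G$ gains from moving to the other candidates are nonpositive. The affine space (19) is a small translate of $\{y_0\}\times\mathcal H$, and we identify the two by this translation.

On the part of this space in $\mathcal U$, every marginal output $q_t$ is zero or at capacity exactly as in the unperturbed game, both before and after each of the $J+G$ moves. The gains are therefore polynomials of degree at most two in $x$, with coefficients that depend continuously on the data.

Choose $\mathcal U$ so small that its points in (19) have $z$-coordinates in the cube $[1-\varepsilon,1+\varepsilon]^{4G}$. By compactness, every point of this cube at which the perturbed polynomials are nonpositive belongs to $\mathcal U$, provided that the perturbation is small. The perturbed equilibrium set thus equals their feasible set within the cube. By (F3), it is homeomorphic to $\mathcal E$ and hence homotopy equivalent to $K$.

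Finally, MFCQ implies that $\mathcal E$ has nonempty interior in $\{y_0\}\times\mathcal H$, so all these sets have dimension $4G=N-3$. Lemma 3.1 turns our open set of ladder games into an open set of instances. ∎

## References

Statement numbers in [1, 4, 12] refer to the preprint versions.

[1] M. Abrahamsen, A. Adamaszek, and T. Miltzow. "The Art Gallery Problem is ∃ℝ-complete." In: *Journal of the ACM* 69.1 (2022). arXiv:1704.06969.

[2] D. Balkenborg and D. Vermeulen. "Universality of Nash components." In: *Games and Economic Behavior* 86 (2014), pp. 67–76.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] J. Bolte, A. Hochart, and E. Pauwels. "Qualification Conditions in Semialgebraic Programming." In: *SIAM Journal on Optimization* 28.2 (2018). arXiv:1705.08219.

[5] M. Carvalho, G. Dragotto, F. Feijoo, A. Lodi, and S. Sankaranarayanan. "When Nash Meets Stackelberg." In: *Management Science* 70 (2024). arXiv:1910.06452.

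[6] R. S. Datta. "Universality of Nash equilibria." In: *Mathematics of Operations Research* 28.3 (2003), pp. 424–432.

[7] A. H. Durfee. "Neighborhoods of algebraic sets." In: *Transactions of the American Mathematical Society* 276 (1983), pp. 517–530.

[8] A. Ehrenmann. "Manifolds of multi-leader Cournot equilibria." In: *Operations Research Letters* 32.2 (2004), pp. 121–125.

[9] J. Erickson, I. van der Hoog, and T. Miltzow. "Smoothing the gap between NP and ∃ℝ." In: *61st IEEE Symposium on Foundations of Computer Science*. 2020, pp. 1022–1033.

[10] J. J. Gabszewicz and S. Poddar. "Demand fluctuations and capacity utilization under duopoly." In: *Economic Theory* 10.1 (1997), pp. 131–146.

[11] R. Gilbert and X. Vives. "Entry Deterrence and the Free Rider Problem." In: *Review of Economic Studies* 53.1 (1986), pp. 71–83.

[12] V. Grimm, D. Nowak, L. Schewe, M. Schmidt, A. Schwartz, and G. Zöttl. "A tractable multi-leader multi-follower peak-load-pricing model with strategic interaction." In: *Mathematical Programming* 195 (2022), pp. 605–647.

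[13] V. Grimm and G. Zöttl. "Investment Incentives and Electricity Spot Market Competition." In: *Journal of Economics and Management Strategy* 22.4 (2013), pp. 832–851.

[14] J. Guddat, H. Th. Jongen, and J.-J. Rückmann. "On stability and stationary points in nonlinear optimization." In: *Journal of the Australian Mathematical Society, Series B* 28 (1986), pp. 36–56.

[15] M. Hajiaghayi and M. Mahdavi. *Sharp Complexity Thresholds for Network Cournot Competition*. 2026. arXiv:2611.24931.

[16] J. Laye and M. Laye. "Uniqueness and characterization of capacity constrained Cournot-Nash equilibrium." In: *Operations Research Letters* 36.2 (2008), pp. 168–172.

[17] Y. J. Levy. "Projections and functions of Nash equilibria." In: *International Journal of Game Theory* 45 (2016), pp. 435–459.

[18] S. Mousavian, A. J. Conejo, and R. Sioshansi. "Equilibria in investment and spot electricity markets: A conjectural-variations approach." In: *European Journal of Operational Research* 281.1 (2020), pp. 129–140.

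[19] F. H. Murphy and Y. Smeers. "Generation capacity expansion in imperfectly competitive restructured electricity markets." In: *Operations Research* 53.4 (2005), pp. 646–661.

[20] M. Schaefer and D. Štefankovič. "Fixed Points, Nash Equilibria, and the Existential Theory of the Reals." In: *Theory of Computing Systems* 60 (2017), pp. 172–193.

[21] G. Vigeral and Y. Viossat. "Semi-algebraic sets and equilibria of binary games." In: *Operations Research Letters* 44.1 (2016), pp. 19–24.

[22] S. Wogrin, B. F. Hobbs, D. Ralph, E. Centeno, and J. Barquín. "Open versus closed loop capacity equilibria in electricity markets under perfect and oligopolistic competition." In: *Mathematical Programming* 140.2 (2013), pp. 295–322.
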